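\documentclass[10pt,a4paper]{article}

\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{pgfplots}
\pgfplotsset{compat=1.3}

\newcommand{\Rcv}{R^2_{\mathit{cv}}}
\newcommand{\Rnaive}{R^2_{\mathit{naive}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\pr}[1]{\left(#1\right)}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{A note on the limits of adjusting $R^2$ for cross-validation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that $R^2$ has a data-independent adjustment for leave-one-out
cross-validation, at every sample size, if and only if the loss is a squared
Hilbert distance. We find the smallest adjustment that any loss can have, and
we construct losses that are arbitrarily far from every squared Hilbert
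distance, yet obey the known adjustment to any prescribed relative accuracy.
\end{abstract}

\section{Background}

The coefficient of determination $R^2$ compares the errors of a model with
those of the best constant prediction. For labels $y_1,\dots,y_n$, predictions
$\hat y_1,\dots,\hat y_n$ and a loss $\ell$, it is
\begin{equation}
  R^2 = 1-\frac{A}{B},\qquad
  A=\sum_{i}\ell(y_i,\hat y_i),\qquad
  B=\min_\theta\sum_{i}\ell(y_i,\theta).
\end{equation}
Squared error gives the usual $R^2$. Other losses give pseudo-$R^2$ measures,
the skill scores of forecasting, and the Fr\'echet $R^2$ for labels in a metric
space~\cite{PM}.

Under leave-one-out cross-validation the comparison is uneven, since the
constant has seen $y_i$ and the model has not. The matching baseline is the
\emph{naive predictor}, which predicts $y_i$ by the best constant
$\theta_{-i}$ for the other $n-1$ labels. Writing
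$C=\sum_i\ell(y_i,\theta_{-i})$, the score of this baseline and the adjusted
score of the model are
\begin{equation}
  \Rnaive=1-\frac{C}{B},\qquad
  \Rcv=1-\frac{A}{C}=\frac{R^2-\Rnaive}{1-\Rnaive}.
\end{equation}
\v{Z}liobait\.e and Tatti~\cite{ZT} proved that, for squared error and any
data,
\begin{equation}
  \Rnaive=1-\alpha_n,\qquad \alpha_n=\frac{n^2}{(n-1)^2}.
  \label{eq:zt}
\end{equation}
Hence $\Rcv$ can be computed from $R^2$ and $n$. Any such conversion, linear
or not, needs $\Rnaive$ to be independent of the data, because the best
constant always has $R^2=0$ and $\Rcv=1-B/C$.

Later work gives inference for the out-of-sample $R^2$ under squared
error~\cite{HWM}, and documents the effect of the shifting training mean on
several scores~\cite{APK}. For other losses there are asymptotic expansions of
the leave-one-out loss in smooth models~\cite{Stone}, and worst-case bounds up
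to constant factors for finitely many experts~\cite{GQ}. These results do not
tell which losses have an adjustment, or how small it can be. The closest
result in spirit is that of Heskes~\cite{Heskes}, who identified the losses
that share a different property of squared error, the bias--variance
decomposition.

\section{Cross-validated $R^2$ for a general loss}

Let $\ell\colon Y\times\Theta\to[0,\infty)$, where the label set $Y$ and the
prediction set $\Theta$ are arbitrary. We need no convexity or continuity. We
assume that every dataset $S$ has a best constant $\theta_S$, with ties broken
by a rule that depends only on the relative frequencies of the labels. We also
assume that every label has a prediction of zero loss, and that some two
labels have no such prediction in common. Datasets with $B=C=0$ are ignored,
and $\Rnaive=-\infty$ if $B=0<C$. Throughout, $n\ge2$.

We first show that the size of the adjustment can hardly be improved. For
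every loss and every $n$, some dataset has
\begin{equation}
  \Rnaive\le-\frac2n .
  \label{eq:floor}
\end{equation}
For every $n$ there is a loss that gives equality on all datasets of that
size. Eq.~(\ref{eq:zt}) equals $-2/n-3/n^2-\cdots$, so only its lower-order
terms can be saved. Figure~\ref{fig:floor} compares the two values.

\begin{figure}[t]
\centering
\begin{tikzpicture}
\begin{axis}[domain=2:14,samples=100,height=5cm,width=8cm,
  xlabel={sample size $n$},ylabel={$\Rnaive$},ymax=0,
  axis x line=bottom,axis y line=left,grid=major,
  major grid style={dotted},legend pos=south east,
  legend cell align=left,legend style={font=\scriptsize}]
\addplot[orange,very thick] {1-x^2/((x-1)^2)};
\addplot[blue,very thick,dashed] {-2/x};
\legend{squared error,best possible}
\end{axis}
\end{tikzpicture}
\caption{The naive score under squared error, and the highest value that any
loss can guarantee.}
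\label{fig:floor}
\end{figure}

Next we determine the scope of the adjustment. Call the loss
\emph{Hilbertian} if there is a map $\phi$ from $Y$ to a Hilbert space such
that
\begin{equation}
  \ell(y,\theta_S)=\norm{\phi(y)-\bar\phi_S}^2
  \quad\text{for all labels $y$ and datasets $S$},
  \label{eq:hilbert}
\end{equation}
where $\bar\phi_S$ is the average of $\phi$ over $S$. Besides squared error,
this class contains the Brier score, the continuous ranked probability score
and the other kernel scores~\cite{WZ}. Let $W_n=\sup\Rnaive-\inf\Rnaive$, over
all datasets of size $n$. We show that
\begin{equation}
  W_n=0\text{ for all }n
  \quad\Longleftrightarrow\quad W_n=o(1/n)
  \quad\Longleftrightarrow\quad \ell\text{ is Hilbertian}.
  \label{eq:iff}
\end{equation}
In that case the adjustment is necessarily the one in Eq.~(\ref{eq:zt}).

This follows from a lower bound at a single sample size. A sum of squares can
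be recovered from pairs of labels. Below we define the corresponding pairwise
expression $P$ for any loss. With $\Delta=\sup|P/B-1|$, we get
\begin{equation}
  nW_n\ge\frac23\,\Delta-O\pr{\sqrt{\frac{\log n}{n}}}.
  \label{eq:spread}
\end{equation}
The implied constant is absolute. In particular, it does not depend on the
number of labels.

One may now expect that a loss which nearly satisfies Eq.~(\ref{eq:zt}) is
nearly Hilbertian. We show that this is false. For every $\varepsilon>0$ and
$M\ge1$ there is a loss with
\begin{equation}
  1-\varepsilon\le\frac{\Rnaive}{1-\alpha_n}\le1+\varepsilon
  \quad\text{for all $n$ and all datasets},
  \label{eq:near}
\end{equation}
whose $B$ is not within a factor $M$ of the $B$ of any Hilbertian loss. Thus,
if $o(1/n)$ in Eq.~(\ref{eq:iff}) is relaxed to $\varepsilon/n$, the
conclusion fails even up to a constant factor.

The next section states these claims as propositions and proves them.

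\section{Why this holds}

We identify a dataset with its vector of label counts, and write $e_y$ for the
unit vectors. For a finitely supported $u\ge0$, let
\[
  |u|=\sum_y u_y,\qquad
  L(u,\theta)=\sum_y u_y\ell(y,\theta),\qquad
  B(u)=\inf_\theta L(u,\theta).
\]
The function $B$ is monotone, concave and homogeneous of degree one, and
$B(e_y)=0$. If $u$ is a dataset of size $n$, then
$C(u)=\sum_y u_y\ell(y,\theta_{u-e_y})$. Since $(n-1)u=\sum_y u_y(u-e_y)$,
\begin{equation}
  (n-1)B(u)\ge\sum_y u_yB(u-e_y).
  \label{eq:sub}
\end{equation}
Using $\theta_u$ on $u-e_y$, and $\theta_{u-e_y}$ on $u$, gives
\begin{equation}
  \ell(y,\theta_u)\le B(u)-B(u-e_y)\le\ell(y,\theta_{u-e_y})
  \qquad\text{if }u_y\ge1.
  \label{eq:sandwich}
\end{equation}
In particular, $C\ge B$.

\begin{proposition}
\label{prop:floor}
For every loss and every $n$, some dataset of size $n$ has $\Rnaive\le-2/n$.
This remains true if the naive predictor is replaced by any function of the
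multiset of training labels. Conversely, for every $n$ there is a loss with
$\Rnaive=-2/n$ on all datasets of size $n$.
\end{proposition}

\begin{proof}
Take labels $y,z$ with $B(e_y+e_z)>0$, and let all sums run over datasets on
these two labels. Grouping the terms by the training set $t$ gives
\[
  \sum_{|u|=n}C(u)=\sum_{|t|=n-1}L(t+e_y+e_z,\theta_t)
  \ge\sum_{|w|=n+1}B(w)\ge\frac{n+2}{n}\sum_{|u|=n}B(u)>0 .
\]
The first inequality holds for any predictions $\theta_t$; the two vectors $w$
that are not of the form $t+e_y+e_z$ have $B(w)=0$. The second is
Eq.~(\ref{eq:sub}) summed over $w$, where $B(u)$ receives the coefficient
$(u_y+1)+(u_z+1)$. This proves the bound.

For the converse, take $Y=\{0,1\}$, $\Theta=\{0,\dots,n-1\}$ and
$\ell(y,j)=(ny-j-\frac12)^2-\frac14$. The best constant places $j+\frac12$ as
close as possible to $n$ times the average label. For $n-1$ labels with $r$
ones, it is uniquely $j=r$. Hence a dataset of $n$ labels with $r$ ones has
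\[
  B=nr(n-r),\qquad
  C=r(n-r)(n-r+1)+(n-r)r(r+1)=(n+2)r(n-r). \qedhere
\]
\end{proof}

We turn to Eq.~(\ref{eq:spread}). For a finitely supported distribution $p$ on
$Y$, define
\[
  P(p)=\sum_{y,z}p_yp_zD(y,z),\qquad
  D(y,z)=3\int_0^1B\big(se_y+(1-s)e_z\big)\,ds .
\]
For squared error, $D(y,z)=(y-z)^2/2$ and $P(p)=B(p)$. In general
$0\le P(p)\le3B(p)$ by Jensen's inequality. The supremum defining $\Delta$ is
over all $p$ with $B(p)>0$. For $0\le a\le\infty$, let
\[
  \Phi(a)=3\prod_{k\ge3}\pr{1-\frac{a}{k(k-1)}}_+ .
\]
The product telescopes to $\Phi(2)=1$. The function $\Phi$ is nonincreasing,
and it is $\frac32$-Lipschitz because $\sum_{k\ge3}1/(k(k-1))=\frac12$.

The next proof averages over datasets made of $k$ blocks of equal labels, and
compares $k$ with $k-1$. This device comes from population genetics: uniformly
random block sizes occur in Kingman's coalescent~\cite{Kingman}, and the
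numbers $k(k-1)/2$ are the decay rates of the Wright--Fisher
diffusion~\cite{Tavare}.

\begin{proposition}
\label{prop:pair}
There are absolute constants $c$ and $n_0$ with the following property. Let
$n\ge n_0$ and $\epsilon_n=c\sqrt{(\log n)/n}$. Suppose that
$a\le-n\Rnaive\le b$ on all datasets of size $n$, where $0\le a\le b\le\infty$.
Then $a\le2+\epsilon_n$, and every $p$ with $B(p)>0$ satisfies
\[
  \Phi(b)-\epsilon_n\le\frac{P(p)}{B(p)}\le\Phi(a)+\epsilon_n .
\]
\end{proposition}

\begin{proof}
Scale the loss so that $B(p)=1$, and draw $z_1,z_2,\dots$ independently from
$p$. In this proof a vector $u\in\mathbb{Z}_{\ge0}^k$ stands for the dataset
with $u_j$ copies of $z_j$. Eqs.~(\ref{eq:sub}) and~(\ref{eq:sandwich}) hold
in these coordinates even if some $z_j$ coincide. For each fixed $u$, Jensen's
inequality gives $\E B(u)\le|u|$.

\emph{The lower bound.} We may assume $b<6$, as otherwise $\Phi(b)=0$. Let $u$
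and $t$ range over the nonnegative integer vectors of length $k$ with $|u|=n$
and $|t|=n-1$. Let $\beta_k=\E B(u)/n\le1$, where $u$ is uniform and
independent of the labels. Write $Z(u)$ for the number of zero entries of $u$.
By Eq.~(\ref{eq:sandwich}),
\[
\begin{split}
  \sum_uC(u)=\sum_t\Big[B(t)+\sum_j\ell(z_j,\theta_t)\Big]
  &\ge\sum_t\Big[\sum_jB(t+e_j)-(k-1)B(t)\Big]\\
  &=\sum_u\big(k-Z(u)\big)B(u)-(k-1)\sum_tB(t).
\end{split}
\]
Summing Eq.~(\ref{eq:sub}) gives $(n+k-1)\sum_tB(t)\le(n-1)\sum_uB(u)$.
Therefore
\[
  \sum_u\big[C(u)-B(u)\big]\ge\sum_u\Big[\frac{k(k-1)}{n+k-1}-Z(u)\Big]B(u).
\]
Each entry of a uniform $u$ is zero with probability $(k-1)/(n+k-1)$, and then
the other entries form a uniform vector of length $k-1$. Since $C-B\le bB/n$,
we get $b\beta_k\ge\frac{nk(k-1)}{n+k-1}(\beta_k-\beta_{k-1})$. This implies
\[
  \beta_{k-1}\ge\pr{1-\frac{b}{k(k-1)}}\beta_k-\frac{6}{nk}.
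\]
Applying this for $k=3,\dots,m$ with $m=n^2$ yields
$3\beta_2\ge\Phi(b)\beta_m-O((\log n)/n)$.

It remains to bound the two ends. A uniform element of $\{0,\dots,n\}$ is
binomial with a uniform success probability, so Jensen's inequality gives
$3\beta_2\le P(p)$. For $k=m$, the expected number of entries with $u_j=1$ is
\[
  \frac{nm(m-1)}{(m+n-1)(m+n-2)}\ge n-2 .
\]
For such an entry $z_j$ is independent of $\theta_{u-e_j}$, so its expected
loss is at least $B(p)=1$. Hence $(n+b)\beta_m\ge\E C(u)\ge n-2$, and
$P(p)\ge\Phi(b)-O((\log n)/n)$.

\emph{The upper bound.} Now let $2\le k\le n-1$, and let $u$ and $t$ range
over the \emph{positive} integer vectors of length $k$ with $|u|=n$ and
$|t|=n-1$. There are $\binom{n-1}{k-1}$ and $\binom{n-2}{k-1}$ of them. For
uniform $u$ and $t$, put
\[
  \gamma_k=\frac{\E B(u)}{n},\qquad \gamma_k'=\frac{\E B(t)}{n-1},
\]
and put $\gamma_1=0$. These numbers lie in $[0,1]$. We will bound
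\[
  G(u)=\sum_j(u_j-1)\big[\ell(z_j,\theta_{u-e_j})-\ell_j\big],
  \qquad\text{where }\ell_j=\ell(z_j,\theta_u),
\]
from both sides. The brackets are nonnegative, and with the weights $u_j$ they
would sum to $C-B$. Hence $G(u)\ge(1-1/\min_ju_j)\,aB(u)/n$. An entry of $u$
takes any given value with probability at most $(k-1)/(n-1)$. So
$\E[1/\min_ju_j]\le k(k-1)\xi$, where $\xi=(1+\log n)/(n-1)$, and
\begin{equation}
  \E G(u)\ge a\big(\gamma_k-k(k-1)\xi\big).
  \label{eq:Glow}
\end{equation}
On the other hand,
$\sum_u\sum_j(u_j-1)\ell(z_j,\theta_{u-e_j})=\sum_tB(t)$, which gives
\begin{equation}
  \E G(u)=(n-k)\gamma_k'-n\gamma_k+\E\sum_j\ell_j .
  \label{eq:Gexact}
\end{equation}

For $i\ne j$ we have $\ell_j-\ell_i\le B(u)-B(u-e_j+e_i)$. Multiply by $u_i$
and sum over the ordered pairs:
\[
  n\sum_j\ell_j-kB(u)\le(k-1)nB(u)-\sum_{i\ne j}u_iB(u-e_j+e_i).
\]
Sum the last term over $u$, and group by $w=u-e_j+e_i$, noting that
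$u_i=w_i-1$. A positive $w$ gets the coefficient $(k-1)(n-k)$. A vector $w$
with exactly one zero gets the coefficient $n-k+1$, and there are
$k\binom{n-1}{k-2}=\frac{k(k-1)}{n-k+1}\binom{n-1}{k-1}$ such vectors.
Consequently,
\begin{equation}
  \E\sum_j\ell_j\le k\gamma_k+k(k-1)(\gamma_k-\gamma_{k-1}).
  \label{eq:ell}
\end{equation}
Summing Eq.~(\ref{eq:sub}), and dropping the terms with $u_j=1$, gives
$(n-1)\sum_uB(u)\ge(n+k-1)\sum_tB(t)$. In other words,
$\gamma_k\ge\big(1-\frac{k(k-1)}{n(n-1)}\big)\gamma_k'$, so that
$(n-k)(\gamma_k'-\gamma_k)\le k(k-1)\xi$. Combining this with
Eqs.~(\ref{eq:Glow})--(\ref{eq:ell}), we arrive at
\begin{equation}
  \gamma_{k-1}\le\pr{1-\frac{a}{k(k-1)}}\gamma_k+(a+1)\xi .
  \label{eq:rec}
\end{equation}

We also have $P(p)\le3\gamma_2$. Indeed, given $u=(u_1,u_2)$, draw $s$ from
the beta distribution with these parameters. Its conditional mean is $u_1/n$.
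Unconditionally it is uniform, being a random order statistic of $n-1$ uniform
variables. Jensen's inequality gives the claim.

First take $p=(e_y+e_z)/2$ with $B(p)>0$, scaled as above. By concavity
$D(y,z)\ge3/2$, so $\gamma_2\ge P(p)/3\ge1/4$. Eq.~(\ref{eq:rec}) with $k=2$
reads $a(\gamma_2-2\xi)\le2(\gamma_2+\xi)$. Thus $a\le2+O(\xi)\le3$ for large
$n$. For a general $p$, apply Eq.~(\ref{eq:rec}) for $k=3,\dots,m$ to get
\[
  P(p)\le3\prod_{k=3}^m\pr{1-\frac{a}{k(k-1)}}+12m\xi
  \le\Phi(a)+O\pr{\frac1m+m\xi}.
\]
The choice $m=\lceil\xi^{-1/2}\rceil$ finishes the proof.
\end{proof}

To obtain Eq.~(\ref{eq:spread}), take $a=-n\sup\Rnaive$ and $b=-n\inf\Rnaive$,
so that $b-a=nW_n$. Propositions~\ref{prop:floor} and~\ref{prop:pair} give
$b\ge2$ and $a\le2+\epsilon_n$. Both $a$ and $b$ are therefore within
$nW_n+\epsilon_n$ of $2$. The Lipschitz bound on $\Phi$ now gives
$\Delta\le\frac32nW_n+\frac52\epsilon_n$. The cases $n<n_0$ are absorbed by
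the constant, since $\Delta\le2$.

\begin{proposition}
\label{prop:iff}
If $W_n=o(1/n)$, then the loss is Hilbertian. If the loss is Hilbertian, then
$\Rnaive=1-\alpha_n$ for all $n$ and all datasets.
\end{proposition}

\begin{proof}
The second claim is the computation of~\cite{ZT}: removing $y_i$ from the
average multiplies $\phi(y_i)-\bar\phi_S$ by $n/(n-1)$.

Assume $W_n=o(1/n)$. Then $\Delta=0$ by Eq.~(\ref{eq:spread}), so the
quadratic form $P$ agrees with $B$ on distributions, and is concave there.
Hence $\sum w_yw_zD(y,z)\le0$ for all finitely supported $w$ with
$\sum w_y=0$. By Schoenberg's theorem~\cite{Schoenberg}, a symmetric function
with this property and a zero diagonal has the form
$D(y,z)=\frac12\norm{\phi(y)-\phi(z)}^2$ for a map $\phi$ into a Hilbert
space. It follows that $B(u)=\sum_yu_y\norm{\phi(y)-\bar\phi_u}^2$ for all
nonzero $u\ge0$.

Let $g(y,S)=\ell(y,\theta_S)-\norm{\phi(y)-\bar\phi_S}^2$. We must show that
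$g=0$. For $s>0$,
\[
  B(S)+\frac{s|S|}{|S|+s}\norm{\phi(y)-\bar\phi_S}^2=B(S+se_y)
  \le B(S)+s\,\ell(y,\theta_S),
\]
and letting $s\to0$ shows that $g\ge0$ everywhere. Now take the dataset
$u=rS+e_y$, of size $n=r|S|+1$. As $\theta_{rS}=\theta_S$ and $g\ge0$, we have
$C(u)\ge\alpha_nB(u)+g(y,S)$. We saw above that $-n\inf\Rnaive$ is within
$nW_n+\epsilon_n=o(1)$ of $2$, so $C(u)\le(\alpha_n+o(1/n))B(u)$. Since
$B(u)=O(n)$, letting $r\to\infty$ gives $g(y,S)=0$.
\end{proof}

For example, let $Y=\Theta$ be a complete metric space, with the squared
distance as the loss. Eq.~(\ref{eq:hilbert}) for one-point datasets says that
$\phi$ is an isometry. For two-point datasets and $y=\theta_S$, it says that
the image contains its midpoints. So the Fr\'echet $R^2$ has a
data-independent adjustment at every $n$ exactly when the space is isometric
to a closed convex subset of a Hilbert space.

It remains to construct the loss in Eq.~(\ref{eq:near}). Its labels $Y$ are
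the vertices of a $6$-regular graph whose second largest adjacency eigenvalue
is at most $2\sqrt5$. Finite connected graphs of this kind exist with
arbitrarily large girth~\cite{LPS}. Write $d$ for the graph distance. For
$0<\rho<1$ and $0<\sigma\le1/12$, define the matrices $K$ and $H$ and the
number $\lambda$ by
\[
  K_{xy}=\rho^{d(x,y)},\qquad H_{xy}=\sigma^{d(x,y)},\qquad
  \lambda=(1-\rho)^6 .
\]
The use of $\rho^d$ on graphs of large girth, to separate local from global
embeddability, follows Charikar, Makarychev and Makarychev~\cite{CMM}. The
obstruction to a global embedding is that of Linial, London and
Rabinovich~\cite{LLR}. Our task is to turn the form $p^\top Kp$, which is not
convex, into a convex function while nearly keeping the second derivatives
that leaving out a point can detect.

\begin{lemma}
\label{lem:psd}
Given $\rho$ and $\eta>0$, if the girth is large enough, then
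$w^\top Kw\ge\lambda\norm{w}_2^2-\eta\norm{w}_1^2$ for all
$w\in\mathbb{R}^Y$.
\end{lemma}

\begin{proof}
On a tree with degrees at most $6$, keep each edge independently with
probability $\rho$. Then $w^\top Kw$ is the expected sum of the squared
totals of $w$ over the components. Each vertex is isolated with probability at
least $\lambda$. So on such a tree $K'=K-\lambda I$ is positive semidefinite.

On our graph we use Maurey's sampling argument. Let $\norm{w}_1=1$ and
$m\ge2$. Draw $x_1,\dots,x_m$ independently with probabilities $|w_x|$, and
put $\hat w=\frac1m\sum_i\operatorname{sign}(w_{x_i})e_{x_i}$. Link the
sampled vertices that are at distance at most $m$. Each connected group lies
in a ball of radius $m^2$. If the girth exceeds $4m^2+1$, this ball is a tree
with the same distances as in the graph. Entries of $K'$ between different
groups are at most $\rho^m$. Hence
\[
  -\rho^m\le\E\,\hat w^\top K'\hat w\le(1-1/m)\,w^\top K'w+1/m .
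\]
It suffices to choose $m$ with $2(\rho^m+1/m)\le\eta$.
\end{proof}

We have $\norm{Hv-v}_1\le12\sigma\norm{v}_1$ for every $v$. If $p$ is a
distribution, then $q=Hp$ satisfies
\begin{equation}
  q\ge0,\qquad\norm{q}_1\le2,\qquad q_y\ge\sigma^{d(x,y)}q_x .
  \label{eq:q}
\end{equation}
For $0<\delta<1$ and $q\in\mathbb{R}^Y$, define
\[
  F_\delta(q)=\max_{c\ge0}\big[2c^\top(Kq-\delta\one)-c^\top Kc\big]
  +\sum_x\big[q_x^2-(q_x-\delta)_+^2\big].
\]
The maximum exists since $c^\top Kc\ge\norm{c}_2^2$ for $c\ge0$. Both terms
are convex in $q$, the first being a maximum of affine functions. The first
term supplies the curvature of $K$ at heavy labels, and the second supplies
its diagonal at light labels.

\begin{lemma}
\label{lem:hess}
Given $\rho,\sigma,\delta$, put $\delta^+=\sqrt{3\delta/\lambda}$. There is
$\delta^-\in(0,\delta)$ such that the following holds whenever the girth is
large enough. The function $F_\delta$ is differentiable at $q=Hp$ for every
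distribution $p$. Along any segment of such points, with direction $w$, it is
quadratic on each of finitely many pieces. Inside the pieces its second
derivative is $2w^\top(K+\Gamma)w$, where $\Gamma=\Gamma(q)$ is a symmetric
matrix with
\[
  |\Gamma_{xy}|\le3,\qquad
  \norm{\Gamma q}_\infty\le3\sqrt\delta,\qquad
  |\Gamma_{yy}|\le\delta\ \text{ unless }q_y\in[\delta^-,\delta^+].
\]
\end{lemma}

\begin{proof}
A maximizer $c\ge0$, with support $X$, satisfies the first-order conditions
\begin{equation}
  K(q-c)\le\delta\one,\quad\text{with equality on }X.
  \label{eq:kkt}
\end{equation}
Consider any $c\ge0$ that satisfies them. For $x\in X$ we have
$2\ge(Kq)_x\ge\delta+c_x$. Choose an integer $r$ with $2\rho^r\le\delta/2$.
Then the ball of radius $r$ around $x$ has $q$-mass at least $\delta/2$. Such
balls have at most $N=7^r$ vertices. Double counting and Eq.~(\ref{eq:q}) give
\begin{equation}
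  |X|\le m:=\frac{4N}{\delta},\qquad
  q_y\ge\frac{\delta}{2N}\,\sigma^{d(x,y)+r}
  \quad\text{for all }x\in X,\ y\in Y.
  \label{eq:sparse}
\end{equation}
The numbers $r,N,m$ do not depend on the graph. We apply Lemma~\ref{lem:psd}
with $\eta$ so small that
\begin{equation}
  \eta(2m+1)\le\frac\lambda2,\qquad
  \eta\Big(2+2m+\sqrt{2(m+1)/\lambda}\Big)^2\le\delta .
  \label{eq:eta}
\end{equation}
Then $w^\top Kw\ge\frac\lambda2\norm{w}_2^2$ whenever $w$ has at most $2m+1$
nonzero entries.

Two solutions $c,c'$ of Eq.~(\ref{eq:kkt}) satisfy
\[
  (c-c')^\top K(c-c')
  =c^\top\big(K(q-c')-\delta\one\big)+{c'}^\top\big(K(q-c)-\delta\one\big)\le0,
\]
so they are equal. Hence the maximizer is unique, and $F_\delta$ is
differentiable at $q$ by Danskin's theorem. The conditions are linear in
$(q,c)$, so the points $q$ with a given support $X$ form a convex set. On this
set the maximum equals
$(Kq-\delta\one)_X^\top K_{XX}^{-1}(Kq-\delta\one)_X$. This proves the claim
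about segments, with
\[
  \Gamma=K^X-K+J,\qquad K^X=K_{YX}K_{XX}^{-1}K_{XY}.
\]
Here $J$ is diagonal, with $J_{xx}=1$ if $q_x\le\delta$ and $J_{xx}=0$
otherwise, and $K^X=0$ if $X$ is empty.

Fix a label $x$ and let $g=e_x-K_{XX}^{-1}K_{Xx}$, the second vector being
extended by zeros. Then $Kg=(K-K^X)e_x$ vanishes on $X$, and
\[
  \tfrac\lambda2\norm{g}_2^2\le g^\top Kg=1-K^X_{xx}\le1 .
\]
So the positive semidefinite matrix $K^X$ has its diagonal in $[0,1]$, which
gives $|\Gamma_{xy}|\le3$. We also get $\norm{g}_1^2\le2(m+1)/\lambda$.

The residual $f=q-c$ has $\norm{f}_1\le2+2m$. By Eq.~(\ref{eq:kkt}), it
satisfies $f^\top Kf=q^\top Kf-\delta\norm{c}_1\le2\delta$. Apply
Lemma~\ref{lem:psd} to $f\pm\sqrt\delta\,g$, and use Eq.~(\ref{eq:eta}):
\[
  2\sqrt\delta\,|g^\top Kf|\le2\delta+\delta+\delta .
\]
Since $g^\top Kc=0$, we have $g^\top Kf=((K-K^X)q)_x$. Together with
$\norm{Jq}_\infty\le\delta$, this gives
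$\norm{\Gamma q}_\infty\le3\sqrt\delta$.

Lemma~\ref{lem:psd} applied to $f$ gives $\norm{f}_2\le\delta^+$. So
$q_y>\delta^+$ implies $y\in X$ and $J_{yy}=0$, whence $\Gamma_{yy}=0$. If
$q_y\le\delta$, then
$0\le\Gamma_{yy}=K^X_{yy}\le(2m/\lambda)\rho^{2d(y,X)}$. By
Eq.~(\ref{eq:sparse}), this is at most $\delta$ once $q_y$ is below a
threshold $\delta^-$ that depends only on $\rho,\sigma,\delta$.
\end{proof}

Averaging over well-separated values of $\delta$ removes the exceptional
interval.

\begin{proposition}
\label{prop:far}
For every $\varepsilon>0$ and $M\ge1$ there is a loss on a finite label set
that satisfies Eq.~(\ref{eq:near}), and for which no map $\phi$ into a Hilbert
space satisfies
\[
  V(S)\le B(S)\le M\,V(S),\qquad
  V(S)=\sum_yS_y\norm{\phi(y)-\bar\phi_S}^2,
\]
even on all two-point datasets $S$. The predictions are the distributions on
the labels, and the unique best constant is the empirical distribution.
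\end{proposition}

\begin{proof}
All implied constants in this proof are absolute. Put $\rho=1-1/(40M)$, and
take $\sigma$ so small that $\tau=\sqrt\sigma/(1-\rho)$ is a sufficiently
small multiple of $\min(\varepsilon,1)$. Let $k=\lceil1/\sigma\rceil$. Choose
$\sigma^2\ge\delta_1>\dots>\delta_k>0$ successively, so that the intervals
$[\delta_j^-,\delta_j^+]$ are disjoint. Only now choose the graph, with girth
so large that Lemma~\ref{lem:hess} holds for every $\delta_j$ and the average
entry of $K$ is at most $\frac12$. Define
\[
  F(p)=\sigma\norm{p}_2^2+\frac1k\sum_{j=1}^kF_{\delta_j}(Hp),\qquad
  \ell(y,p)=F(e_y)-F(p)-\nabla F(p)^\top(e_y-p).
\]
This is Savage's construction of a scoring rule from a convex
function~\cite{Savage}. We have $\ell\ge0$ and $\ell(y,e_y)=0$. Moreover,
$L(p,p')-L(p,p)=F(p)-F(p')-\nabla F(p')^\top(p-p')$ is positive for $p'\ne p$,
as $F$ is strictly convex. Thus $\theta_S=S/|S|$.

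Let $\Gamma$ now be the average of the $k$ matrices of Lemma~\ref{lem:hess} at
$q=Hp$. Each $q_y$ lies in at most one exceptional interval, so
$\Gamma_{yy}=O(\sigma)$ for \emph{every} $y$. Also
$\norm{\Gamma p}_\infty\le\norm{\Gamma q}_\infty+3\norm{q-p}_1=O(\sigma)$. For
$v=e_y-p$, it follows that $|v^\top\Gamma v|$ is $O(\sigma)$. It is also at
most $3\norm{v}_1^2$, and hence it is $O(\sqrt\sigma)\norm{v}_1$. Replacing
$Hv$ by $v$ in $(Hv)^\top(K+\Gamma)Hv$ costs $O(\sigma)\norm{v}_1^2$, and so
does the term $\sigma\norm{p}_2^2$. Since $\norm{v}_1\le2$, the second
derivative of $F$ at $p$ in the direction $v=e_y-p$ is
\begin{equation}
  2v^\top Kv+O(\sqrt\sigma)\norm{v}_1,
  \label{eq:second}
\end{equation}
except at finitely many points of each line through $e_y$.

Let $S$ be a dataset of size $n$, let $p=S/n$, and let $y$ be a label in $S$.
Write $p_s=p+sv$ and $h(s)=F(p_s)$, where $v=e_y-p$. Leaving out $y$ moves the
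prediction from $p_0$ to $p_{-1/(n-1)}$. Since $e_y-p_s=(1-s)v$,
Eq.~(\ref{eq:second}) at the points $p_t$ gives
\[
  \ell(y,p_s)=\int_s^1(1-t)h''(t)\,dt,\qquad
  (1-t)h''(t)=2(1-t)\,v^\top Kv+O(\sqrt\sigma)\norm{v}_1 .
\]
Integrating, and using $1/(n-1)\le\alpha_n-1$, we obtain
\[
\begin{split}
  \ell(y,\theta_S)&=v^\top Kv+O(\sqrt\sigma)\norm{v}_1,\\
  \ell(y,\theta_{S-e_y})-\ell(y,\theta_S)
  &=(\alpha_n-1)\big[v^\top Kv+O(\sqrt\sigma)\norm{v}_1\big].
\end{split}
\]
Under the weights $p_y$, the average of $v^\top Kv$ is $Q=1-p^\top Kp$. The
average of $\norm{v}_1$ is $2(1-\norm{p}_2^2)\le2Q/(1-\rho)$. Hence
\[
  B=nQ\big(1+O(\tau)\big),\qquad
  C-B=(\alpha_n-1)\,nQ\big(1+O(\tau)\big),
\]
which proves Eq.~(\ref{eq:near}).

In particular, $B(e_x+e_y)$ is within a factor $2$ of $1-\rho^{d(x,y)}$. Its
average over all pairs $(x,y)$ is therefore at least $\frac14$, and its
average over the edges is at most $2(1-\rho)$. For any $\phi$, the eigenvalue
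bound shows that the average of $V(e_x+e_y)=\frac12\norm{\phi(x)-\phi(y)}^2$
over all pairs is at most $6/(6-2\sqrt5)<4$ times its average over the edges.
So $V\le B\le MV$ would give $\frac14\le8M(1-\rho)=\frac15$, a contradiction.
\end{proof}

\end{document}
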